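# A Bregman forward–backward algorithm with nearly optimal operator complexity for total variation Poisson restoration with bounded kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many products with the imaging operator and its adjoint are needed to minimize the sum of the Kullback–Leibler divergence and the total variation. We assume a bounded nonnegative kernel, a positive background and a bounded total flux. For two-dimensional images, an accelerated inexact forward–backward algorithm with a randomized, non-Euclidean Bregman distance reaches an objective error $O(k^{-4}\log^4k)$ after $k$ products, whereas the standard accelerated guarantee is of order $k^{-2}$. The constant depends on the total variation of the solution, but not on the mesh or, otherwise, on the regularization parameter. In dimension $d$, for kernels with $s$ bounded derivatives, the exponent is $3+2(1+s)/d$. No randomized method has a larger exponent on this class of problems. For the anisotropic total variation, this remains true for each fixed, sufficiently small regularization parameter.

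## 1. Introduction

We consider composite convex problems

$$\min_x f(x)\equiv f_0(x)+f_1(x), \tag{1}$$

with $f_0$ smooth. Our model case is Poisson image restoration. There $f_0$ is the Kullback–Leibler divergence between the data $g$ and $Hx+b$, where $H$ is the imaging operator and $b$ the background, and $f_1$ is $\rho$ times the total variation (TV), restricted to nonnegative images. For a differentiable function $\varphi$, let

$$D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle .$$

When $\varphi$ is convex, this Bregman distance defines the forward–backward step

$$x^+\in\arg\min_y\ \langle\nabla f_0(x),y\rangle+f_1(y)+\frac1\alpha D_\varphi(y,x). \tag{2}$$

Rebegoldi, Bonettini and Prato [17] combine an inexact version of (2) with a linesearch and prove that the limit points are stationary. In their Poisson experiments, non-Euclidean distances improve the accuracy by orders of magnitude. This raises two questions: how much can the choice of the distance gain, and which distance gains the most?

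We measure the cost by the number $k$ of products with $H$ or its adjoint, as is customary in tomography. We also require constants that do not depend on the mesh, since on a fixed mesh finitely many products reveal $H$ entirely. The standard guarantees are of order $k^{-1}$ for variable metric and Bregman methods [3, 5], and of order $k^{-2}$ for inertial ones [4, 6]. Linear rates, such as those in [8], rest on growth conditions whose constants depend on the instance. The grid-independent rates of [9] for sparse measures are no faster than $k^{-2}$.

Improvements on the classical rates have been studied in other settings. The rate $k^{-3}$ is attained, up to logarithms, for quadratics whose Hessian has bounded trace [14]. The question of obtaining it on $\ell_1$ balls was raised in [11], and a related gain for matrix games appears in [12]. None of these works exploits the total variation.

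Suppose that $H$ has a bounded kernel, that $b>0$, and that the total flux of the data is bounded. We construct a Bregman distance with which, in dimension $d$ and with high probability, the error after $k$ products is at most

$$C\,\big(1+TV(x^*)\big)^2\ \frac{\log^4k}{k^{r}},\qquad r=3+\frac{2(1+s)}{d}. \tag{3}$$

Here $x^*$ is a minimizer and $s\ge0$ is the number of bounded derivatives of the kernel (Theorem 3). For planar images and a merely bounded kernel, $r=4$. No injectivity, source condition or nondegeneracy is assumed.

We also prove a lower bound of order $k^{-r}\log^{-2}k$ for all randomized methods, on Poisson problems of the same class (Theorem 4). For the anisotropic TV it holds with $\rho$ small and fixed. For the isotropic TV it uses a $\rho$ that decreases with $k$, so that $r$ is optimal among bounds which, like (3), are uniform in $\rho$. Both theorems count operator products only. Our proximal subproblems need no such products, but they are more expensive than those of [17], and we make no claim on running time.

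The outer loop of the algorithm is a dual averaging variant of the contracting proximal method of Doikov and Nesterov [10], and the inner loop is analysed as in [15]. Preconditioning by a Gaussian sketch comes from randomized least squares, in particular [16]. The lower bound adapts random matrix arguments of [7, 18]. The new ingredient is the distance, which couples the sketch with an $L^p$ norm of the fine scales of the image, with $p$ close to $1$.

## 2. Algorithm and convergence result

In this section, (1) is posed on a finite-dimensional Euclidean space $\mathcal X$. For a convex function $F$, we write $w\in\partial_\epsilon F(y)$ if $F(z)\ge F(y)+\langle w,z-y\rangle-\epsilon$ for all $z$.

**Assumption 1**

(i) The set $X=\operatorname{dom}f_1$ is compact and convex, and contains $0$. The function $f_1$ is convex and continuous on $X$, and $f_0$ is $C^1$ on a neighbourhood of $X$.

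(ii) There are a linear map $A$ into a Euclidean space and constants $0<\mu\le L$ such that
$$\frac\mu2\|A(x-y)\|^2\le D_{f_0}(x,y)\le\frac L2\|A(x-y)\|^2,\qquad\forall x,y\in X.$$

(iii) The functions $\varphi,\psi:\mathcal X\to\mathbb R$ are convex and $C^1$, $\psi\ge\psi(0)=0$, and
$$\tfrac12D_\varphi(x,y)\le\tfrac12\|A(x-y)\|^2+D_\psi(x,y)\le2D_\varphi(x,y),\qquad\forall x,y\in X. \tag{4}$$

(iv) The constant $\Gamma>0$ is an upper bound for both $L\|A(x-z)\|^2$ and $f_1(0)-f_1(z)-\langle\nabla f_0(x),z\rangle$ over $x,z\in X$.

The proximal steps will use $\varphi$, while the error bound will involve only $\psi$, which can be much smaller. Set

$$\alpha=\frac1{4L},\qquad\omega=\frac{\mu}{8L},\qquad T_j=\frac{j(j+1)}2,\qquad\theta_j=\frac2{j+1}.$$

---

**Algorithm 1** Accelerated Bregman Inexact Forward–Backward Algorithm

Choose integers $K,I\ge1$ and $\epsilon\ge0$. Set $x^{(0)}=v^{(0)}=0$.

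FOR $j=1,\dots,K$

STEP 1. Define $w_j(z)=(1-\theta_j)x^{(j-1)}+\theta_jz$ and
$$F_j(z)=T_jf_0(w_j(z))+\langle v^{(j-1)},z\rangle+L\psi(z).$$

STEP 2. Set $y^{(0)}=0$. For $i=0,\dots,I-1$, compute $y^{(i+1)}\in X$ such that
$$\frac1\alpha\big(\nabla\varphi(y^{(i)})-\nabla\varphi(y^{(i+1)})\big)-\nabla F_j(y^{(i)})\in\partial_\epsilon(T_jf_1)(y^{(i+1)}). \tag{5}$$

STEP 3. Set $z^{(j)}=y^{(I)}$, $x^{(j)}=w_j(z^{(j)})$ and $v^{(j)}=v^{(j-1)}+j\nabla f_0(x^{(j)})$.

END

---

For $\epsilon=0$, (5) is the optimality condition of the step (2) applied to $F_j+T_jf_1$. Since $X$ is compact, STEP 2 is well defined. For $\epsilon>0$, (5) implies the $\epsilon$-optimality condition in [17, eq. (11)]. The algorithm evaluates $\nabla f_0$ at $K(I+1)$ points, all in $X$.

**Theorem 1** *Let Assumption 1 hold and let $\delta\in(0,1]$. If*

$$I\ge\frac1\omega\log\frac{2K^2}{\omega\delta^2},\qquad\epsilon\le\frac{\omega\Gamma\delta^2}2, \tag{6}$$

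*then*

$$f(x^{(K)})-f(u)\le\frac{2L\psi(u)}{K^2}+\frac{4\Gamma\delta}K,\qquad\forall u\in X. \tag{7}$$

*Proof:* Let $l_j(z)=f_0(x^{(j)})+\langle\nabla f_0(x^{(j)}),z-x^{(j)}\rangle$, so that $l_j\le f_0$ on $X$. Define, on $X$,

$$\Psi_j=L\psi+\sum_{i=1}^ji\,(l_i+f_1),\qquad\Phi_j=\Psi_{j-1}+jf_1+T_j\,f_0\circ w_j .$$

The function $\Phi_j$ differs from $F_j+T_jf_1$ by a constant.

We first analyse the inner loop. We have $1\le T_j\theta_j^2\le2$ and

$$D_{F_j}(z,y)=T_jD_{f_0}(w_j(z),w_j(y))+LD_\psi(z,y).$$

Hence Assumption 1(ii)–(iii) gives

$$\frac\omega\alpha D_\varphi\le D_{F_j}\le\frac1\alpha D_\varphi\quad\text{on }X\times X. \tag{8}$$

Let $\hat z$ minimize $\Phi_j$, and write $y=y^{(i)}$, $y^+=y^{(i+1)}$. The definition of the Bregman distance yields

$$\langle\nabla\varphi(y)-\nabla\varphi(y^+),\hat z-y^+\rangle=D_\varphi(\hat z,y^+)+D_\varphi(y^+,y)-D_\varphi(\hat z,y),$$

$$-\langle\nabla F_j(y),\hat z-y^+\rangle=F_j(y^+)-F_j(\hat z)-D_{F_j}(y^+,y)+D_{F_j}(\hat z,y).$$

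Test (5) at $\hat z$ and use these identities and (8). With $d_i=D_\varphi(\hat z,y^{(i)})/\alpha$, we obtain

$$d_{i+1}+\Phi_j(y^{(i+1)})-\Phi_j(\hat z)\le(1-\omega)d_i+\epsilon. \tag{9}$$

Since $\nabla\psi(0)=0$, the vector $\nabla F_j(0)$ is a positive combination, with total weight $T_j$, of gradients of $f_0$ at points of $X$. Using (8), the inequality $\Phi_j(\hat z)\le\Phi_j(0)$ and Assumption 1(iv), we get

$$\omega d_0\le D_{F_j}(\hat z,0)\le T_j\big(f_1(0)-f_1(\hat z)\big)-\langle\nabla F_j(0),\hat z\rangle\le T_j\Gamma\le K^2\Gamma .$$

Iterating (9) and applying (6),

$$\Phi_j(z^{(j)})-\min_X\Phi_j\le e^{-\omega I}d_0+\frac\epsilon\omega\le\Gamma\delta^2. \tag{10}$$

We turn to the outer loop. Let $\bar\Phi_j=\Psi_{j-1}+jf_1+T_j\,l_j\circ w_j$. This function is convex and agrees with $\Phi_j$ at $z^{(j)}$. Moreover, $\Phi_j(z)\le\bar\Phi_j(z)+L\|A(z-z^{(j)})\|^2$. For $z\in X$, (10) therefore implies

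$$\Phi_j(z^{(j)})-\Gamma\delta^2\le\Phi_j\big(z^{(j)}+\delta(z-z^{(j)})\big)\le(1-\delta)\Phi_j(z^{(j)})+\delta\bar\Phi_j(z)+\Gamma\delta^2,$$

that is, $\bar\Phi_j(z)\ge\Phi_j(z^{(j)})-2\Gamma\delta$. Since $T_j\theta_j=j$ and $T_j(1-\theta_j)=T_{j-1}$, we also have

$$\bar\Phi_j(z)=\Psi_j(z)+T_{j-1}l_j(x^{(j-1)})\le\Psi_j(z)+T_{j-1}f_0(x^{(j-1)})$$

and, by convexity of $f_1$,

$$\Phi_j(z^{(j)})\ge\min_X\Psi_{j-1}+T_jf(x^{(j)})-T_{j-1}f_1(x^{(j-1)}).$$

The last three inequalities give

$$T_jf(x^{(j)})-\min_X\Psi_j\le T_{j-1}f(x^{(j-1)})-\min_X\Psi_{j-1}+2\Gamma\delta .$$

Sum over $j$, noting that $T_0=0$ and $\min_X\Psi_0=0$. As $\Psi_K(u)\le L\psi(u)+T_Kf(u)$, division by $T_K$ proves (7). $\square$

## 3. Construction of the Bregman distance

Let $\Omega=(0,1)^d$ be divided into $n^d$ equal pixels. The space $\mathcal X=\mathcal X_n$ consists of the functions that are constant on each pixel, with the inner product of $L^2(\Omega)$. For functions, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

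Let $\nabla_lx\in\mathbb R^d$ collect the forward differences of $x$ at pixel $l$, taken to be zero across $\partial\Omega$. The symbol $TV$ stands for either the isotropic or the anisotropic total variation,

$$TV_2(x)=n^{1-d}\sum_l|\nabla_lx|_2,\qquad TV_1(x)=n^{1-d}\sum_l|\nabla_lx|_1 .$$

We have $TV_2\le TV_1\le\sqrt d\,TV_2$, and $TV_1(x)$ equals the variation $|Dx|(\Omega)$ of the function $x$.

There are $N$ detectors, with data $g_i$ and responses $(Hx)_i=\int_\Omega H_i(t)x(t)\,dt$. A *product* is one evaluation of $H:\mathcal X_n\to\mathbb R^N$ or of its adjoint.

**Assumption 2** The constants $\Lambda,G>0$ and the integer $s\ge0$ satisfy the following.

(i) $0\le H_i\le\Lambda$ for all $i$, and $\frac1N\sum_iH_i=1$.

(ii) If $s\ge1$, each $H_i$ is $C^s$, with partial derivatives of order $s$ bounded by $\Lambda$.

(iii) $g_i\ge0$ for all $i$, and $\frac1N\sum_ig_i\le G$.

**Remark 1** For $N=n^d$ and $s=0$, the matrix of $H$ is only required to be nonnegative, with unit column sums and entries at most $\Lambda/N$. This is what one obtains by discretizing a bounded, possibly space-variant, point spread function. Individual data values may vanish or be very large.

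Define $A:L^1(\Omega)\to\mathbb R^N$ by $(Ax)_i=\sqrt{g_i/N}\,(Hx)_i$. We look for a pair $\varphi,\psi$ that satisfies (4), costs few products, and has $\psi$ small on images of bounded variation.

Fix an integer $\ell\ge1$ and divide $\Omega$ into cubes of side $h=1/\ell$, which need not be aligned with the pixels. Let $P$ be the $L^2$ projector onto the functions that are polynomials of degree at most $s$ on each cube, and let $Q=\mathrm{Id}-P$. Set

$$m_0=\operatorname{rank}P=\binom{s+d}{d}\ell^d,\qquad q=d(2+\log\ell),\qquad p=\frac q{q-1}\in(1,2].$$

**Lemma 1** *Under Assumption 2, there is a constant $c_0=c_0(d,s)$ such that, for all $i$ and all $u\in\mathcal X_n$,*

$$\|QH_i\|_\infty\le c_0\Lambda h^s,\qquad\|Qu\|_p^2+h^2\|u\|_p^2\le c_0h^2\big(\|u\|_1+TV(u)\big)^2 .$$

*Proof:* On each cube, $P$ is an integral operator whose kernel is bounded by $c(d,s)h^{-d}$. Hence $Q$ is bounded on all Lebesgue spaces by a constant depending only on $d$ and $s$. Since $Q$ annihilates piecewise polynomials of degree at most $s$, the first estimate follows from Taylor's formula, or directly if $s=0$.

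For a cube $E$, the Sobolev–Poincaré inequality [1, Chapter 3] states that $\|u-u_E\|_{L^{d/(d-1)}(E)}\le c_d|Du|(E)$, where $u_E$ is the mean of $u$ on $E$. If $E$ has side $h$, Hölder's inequality and $q\ge d$ give

$$\|u-u_E\|_{L^p(E)}\le c_dh^{1-d/q}|Du|(E)\le e\,c_d\,h\,|Du|(E).$$

Summing over the cubes, we get $\|Qu\|_p\le c(d,s)\,h\,|Du|(\Omega)$. The Sobolev–Poincaré inequality on $\Omega$ gives $\|u\|_p\le\|u\|_1+c_d|Du|(\Omega)$. The second estimate follows. $\square$

We use two known facts.

(a) [2] For $1<p\le2$, the Bregman distance of $\frac12\|\cdot\|_p^2$ between $x$ and $y$ is at least $\frac{p-1}2\|x-y\|_p^2$.

(b) [13] There is an absolute constant $C_0$ with the following property. Let $S\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries, let $\mathcal T$ be a subset of the unit ball of $\mathbb R^N$, and let $\gamma\sim\mathcal N(0,\mathrm{Id}_N)$. For $\tau\ge0$, with probability at least $1-2e^{-\tau^2}$,
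$$\sup_{a\in\mathcal T}\big|\|Sa\|-\|a\|\big|\le\frac{C_0}{\sqrt m}\Big(\mathbb E\sup_{a\in\mathcal T}|\langle\gamma,a\rangle|+\tau\Big).$$

Draw $S$ as in (b) with $m=\lceil144C_0^2m_0\rceil$, and let $B$ be the restriction of $SA$ to $\mathcal X_n$. With $\sigma^2=c_0^2G\Lambda^2h^{2s}q/m_0$, define

$$\psi(x)=\frac{q\sigma^2}2\big(\|Qx\|_p^2+h^2\|x\|_p^2\big),\qquad\varphi(x)=\frac12\|Bx\|^2+\psi(x). \tag{11}$$

Each row of $B$ is obtained from one product with the adjoint of $H$. After $m$ products, therefore, $\varphi$ is known explicitly. It is $C^1$, strictly convex and super-coercive, hence a Legendre function of the kind allowed in [17].

**Theorem 2** *Under Assumption 2, the functions (11) satisfy (4) on the whole of $\mathcal X_n$ with probability at least $1-2e^{-m_0}$. Moreover,*

$$\psi(u)\le c_0^3\,G\Lambda^2q^2\,h^{d+2+2s}\big(\|u\|_1+TV(u)\big)^2,\qquad\forall u\in\mathcal X_n. \tag{12}$$

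*Proof:* Estimate (12) follows from Lemma 1 and $m_0\ge h^{-d}$. To prove (4), consider

$$\mathcal T=\{Av:\ v\in\mathcal X_n,\ \|Av\|\le1,\ \sigma\|Qv\|_p\le1\}.$$

Let $\Pi$ be the orthogonal projector of $\mathbb R^N$ onto $A(\operatorname{range}P)$. Its rank is at most $m_0$, and $(\mathrm{Id}-\Pi)Av=(\mathrm{Id}-\Pi)AQv$. Since $Q$ is self-adjoint and idempotent,

$$\langle\gamma,Av\rangle=\langle\Pi\gamma,Av\rangle+\int_\Omega Z\,Qv,\qquad Z(t)=\sum_i\big((\mathrm{Id}-\Pi)\gamma\big)_i\sqrt{g_i/N}\,(QH_i)(t).$$

For almost every $t$, the variable $Z(t)$ is a centred Gaussian whose variance is at most

$$\frac1N\sum_ig_i\,(QH_i)(t)^2\le c_0^2G\Lambda^2h^{2s}=\frac{\sigma^2m_0}q .$$

The $q$-th absolute moment of a standard Gaussian is at most $q^{q/2}$. Hence $\mathbb E\|Z\|_q\le(\int_\Omega\mathbb E|Z|^q)^{1/q}\le\sigma\sqrt{m_0}$. By Hölder's inequality,

$$\mathbb E\sup_{a\in\mathcal T}|\langle\gamma,a\rangle|\le\mathbb E\|\Pi\gamma\|+\sigma^{-1}\mathbb E\|Z\|_q\le2\sqrt{m_0}.$$

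Apply (b) with $\tau=\sqrt{m_0}$. By homogeneity, with the stated probability,

$$\big|\|Bv\|-\|Av\|\big|\le\tfrac14\max\{\|Av\|,\sigma\|Qv\|_p\},\qquad\forall v\in\mathcal X_n. \tag{13}$$

Now let $v=x-y$ and $\eta=\sqrt{2D_\psi(x,y)}$. Since $q(p-1)\ge1$, fact (a) gives $\eta\ge\sigma\|Qv\|_p$. By (13), the distance between the planar vectors $(\|Bv\|,\eta)$ and $(\|Av\|,\eta)$ is at most a quarter of the length of the latter. Consequently,

$$\tfrac9{16}\big(\|Av\|^2+\eta^2\big)\le\|Bv\|^2+\eta^2=2D_\varphi(x,y)\le\tfrac{25}{16}\big(\|Av\|^2+\eta^2\big),$$

which implies (4). $\square$

**Remark 2** Edges are the reason for taking $p$ close to $1$. For the characteristic function $u$ of a disc, $\|Qu\|_2^2$ is of order $h$, while $\|Qu\|_p^2$ is of order $h^2$. The choice $p=2$ would thus lose a factor $h$ in (12). At the other end, keeping $q$ finite makes the bound on $\mathbb E\|Z\|_q$ independent of the mesh.

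## 4. Application to Poisson image restoration

For $b,\rho>0$, we now consider (1) on $\mathcal X_n$ with

$$f_0(x)=\frac1N\sum_{i=1}^N\Big(g_i\log\frac{g_i}{(Hx)_i+b}+(Hx)_i+b-g_i\Big),\qquad f_1(x)=\rho\,TV(x)+\iota_{\{x\ge0\}}(x), \tag{14}$$

where $\iota$ denotes an indicator function and $0\log0=0$. Up to normalization, this is the problem of [17, Section 4]. Recall that $r=3+2(1+s)/d$.

**Theorem 3** *There are constants $C,k_0$, depending only on $d,s,\Lambda,G,b$, and $c=c(d,s)>0$ with the following property. Let Assumption 2 hold, with arbitrary $n$, $N$ and $\rho$, and let a budget $k\ge k_0$ be given. Then Algorithm 1, with the functions (11) and the settings given in the proof, uses at most $k$ products. With probability at least $1-2e^{-ck}$, its output satisfies*

$$f(x^{(K)})-\min f\le C\,\big(1+TV(x^*)\big)^2\ \frac{\log^4k}{k^r}$$

*for every minimizer $x^*$ of (14). Moreover, $TV(x^*)\le G/\rho$.*

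*Proof:* For $x\ge0$ we have $\frac1N\sum_i(Hx)_i=\|x\|_1$ and $0\le(Hx)_i\le\Lambda\|x\|_1$. Thus $f$ is coercive and has minimizers. If $x^*$ is one of them, the derivative of $t\mapsto f(tx^*)$ vanishes at $t=1$, which gives

$$\|x^*\|_1+\rho\,TV(x^*)=\frac1N\sum_i\frac{g_i(Hx^*)_i}{(Hx^*)_i+b}\le G .$$

We may therefore restrict $f_1$ to $X=\{x\in\mathcal X_n:x\ge0,\ \|x\|_1\le G\}$, and we run the algorithm on this restricted problem.

The second derivative of $f_0$ at $x$ in the direction $v$ is $\sum_i(Av)_i^2/((Hx)_i+b)^2$. Hence parts (i), (ii) and (iv) of Assumption 1 hold with

$$\mu=\frac1{(b+\Lambda G)^2},\qquad L=\frac1{b^2},\qquad\Gamma=\max\Big\{\frac{\Lambda^2G^3}{b^2},\frac{\Lambda G^2}b\Big\}.$$

Choose the largest $\ell$ for which $m\le k/2$. For large $k$, both $m_0$ and $h^{-d}$ are of order $k$, and $q=O(\log k)$. By Theorem 2, Assumption 1(iii) holds with probability at least $1-2e^{-ck}$, and

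$$\psi(x^*)\le C\,\big(1+TV(x^*)\big)^2\,k^{2-r}\log^2k .$$

Finally, set

$$\delta=k^{-r},\qquad\epsilon=\frac{\omega\Gamma\delta^2}2,\qquad I=\Big\lceil\frac1\omega\log\frac{2k^2}{\omega\delta^2}\Big\rceil,\qquad K=\Big\lfloor\frac k{4(I+1)}\Big\rfloor .$$

Then (6) holds, and $K$ is of order $k/\log k$ for $k\ge k_0$. Each gradient of $f_0$ costs two products, and solving (5) costs no further ones. The total is $m+2K(I+1)\le k$, and (7) gives the result. $\square$

The exponent is thus a sum of four contributions: $2$ from acceleration, $1$ from the sketch, $2/d$ from the total variation, and $2s/d$ from the smoothness of the kernel.

We now show that this sum cannot be increased. By a *method* we mean any measurable, possibly randomized procedure that knows all the data of (14) except $H$, performs adaptively chosen products, and returns an image. It may do unlimited work between products.

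**Theorem 4** *For all $d\ge1$ and $s\ge0$ there are $c,\rho_0>0$ with the following property. Let $k\ge2$ and $\Delta_k=c\,k^{-r}\log^{-2}k$. Suppose that either*

*(i) $TV=TV_1$ and $0<\rho\le\rho_0$, or*

*(ii) $TV=TV_2$ and $0<\rho\le\Delta_k/d$.*

*Then there is an integer $n_k$ such that, for every multiple $n$ of $n_k$ and every method using at most $k$ products, there is an instance of (14) on which the output $x$ satisfies*

$$f(x)-\min f\ge\Delta_k$$

*with probability at least $1/2$. This instance has $N=n^d$, $b=1$ and $H\mathbf1=\mathbf1$. It satisfies Assumption 2 with $\Lambda=2$ and $G=3d+5$, and it has a minimizer with $TV(x^*)\le d$.*

The proof hides a random linear system in the kernel. We first show that, after few products, a square Gaussian system still looks like an inconsistent system with one more equation.

**Lemma 2** *Let $M\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,1)$ entries, let $e$ be a fixed unit vector, and let $m\ge2k+3$. If a method computes $\xi$ from at most $k$ adaptive products with $M$ or $M^T$, then*

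$$\mathbb P\Big(\|M\xi-e\|\le\frac\varepsilon{\sqrt{m+1}}\Big)\le\sqrt{2\varepsilon},\qquad\forall\varepsilon>0.$$

*Proof:* By conditioning on its random choices, we may assume that the method is deterministic. We add $M\xi$ as a last product.

We expose $M$ step by step. Before step $i$, we have a subspace $V$, orthonormal vectors $w_0=e,w_1,\dots,w_{i-1}$ with span $W$, and the vectors $a_l=M^Tw_l$ for $l<i$. We maintain two properties: $MV\subseteq W$ and, conditionally on what has been exposed, the block of $M$ from $V^\perp$ to $W^\perp$ is standard Gaussian. Initially $V=\{0\}$ and $a_0$ is standard Gaussian.

For $v\in V$ and $w\in W$, the products

$$Mv=\sum_l\langle a_l,v\rangle w_l,\qquad M^Tw=\sum_l\langle w_l,w\rangle a_l \tag{15}$$

are already known. We therefore replace each query by its normalized component orthogonal to $V$ or $W$, respectively, and skip it if that component is zero. There are two kinds of step.

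- For a query $M^Tw$, set $w_i=w$. Then $a_i$ is standard Gaussian in $V^\perp$.
- For a query $Mv$, write the component of $Mv$ in $W^\perp$ as $R_iw_i$, with $R_i>0$ and $\|w_i\|=1$, and add $v$ to $V$. Then $w_i$ is uniform on the unit sphere of $W^\perp$, $R_i$ has the chi distribution with $m-i$ degrees of freedom, and $a_i-R_iv$ is standard Gaussian in the new $V^\perp$. These three objects are conditionally independent.

Both steps preserve the two properties, by rotational invariance of the unexposed block. The record $(w_i,a_i)_i$ determines all the answers through (15). At the end $\xi\in V$, so the record also determines the residual:

$$\|M\xi-e\|^2=\mathcal R^2:=(\langle a_0,\xi\rangle-1)^2+\sum_{i\ge1}\langle a_i,\xi\rangle^2 .$$

Let $\mathbb P'$ be the law of the record when each $R_i$ is drawn with $m+1-i$ degrees of freedom, all other rules being unchanged. This law can be realized as follows. Expose a standard Gaussian matrix $M'\in\mathbb R^{(m+1)\times m}$ in the same way, starting from a fixed unit vector $e'\in\mathbb R^{m+1}$. Use the same queries $v$, and replace each query $w$ by a unit vector of $\mathbb R^{m+1}$ orthogonal to those already exposed. Enter the resulting vectors $a_i$ in the record. In the steps of the second kind, draw the recorded $w_i\in\mathbb R^m$ uniformly on the unit sphere of $W^\perp$, independently of $M'$.

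In this realization,

$$\mathcal R=\|M'\xi-e'\|\ge\operatorname{dist}(e',\operatorname{range}M').$$

The right-hand side is distributed as the modulus of one coordinate of a uniform unit vector of $\mathbb R^{m+1}$. That coordinate has density at most $\sqrt{m/(2\pi)}$. Hence the event $\mathcal E=\{\mathcal R\le\varepsilon/\sqrt{m+1}\}$ satisfies $\mathbb P'(\mathcal E)\le\varepsilon$.

It remains to compare the two laws. Let $\nu=m-i$, and let $\kappa_\nu\le\sqrt\nu$ be the mean of the chi distribution with $\nu$ degrees of freedom. Step $i$ contributes to $d\mathbb P/d\mathbb P'$ the factor $1$ or the factor $\kappa_\nu/R_i$, according to its kind. Under $\mathbb P'$ the conditional mean of $R_i^{-2}$ is $1/(\nu-1)$, so the factor has conditional second moment at most $\nu/(\nu-1)$. There are at most $k+1$ steps, whence

$$\mathbb E'\Big(\frac{d\mathbb P}{d\mathbb P'}\Big)^2\le\prod_{i=1}^{k+1}\frac{m-i}{m-i-1}=\frac{m-1}{m-k-2}\le2 .$$

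The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal E)\le\sqrt{2\varepsilon}$. $\square$

*Proof of Theorem 4:* In this proof, $\ell$ is the least integer such that $m=\ell^d\ge2k+3$, and $h=1/(3\ell)$. Thus $m$ and $h^{-d}$ are of order $k$. Let $n$ be a multiple of $n_k=9\ell$. We identify the detectors with the pixels, so that averages over detectors become integrals in a variable $y\in\Omega$. All constants depend only on $d$ and $s$.

*The random matrix.* Take $M$ and $e$ as in Lemma 2. The vector $M^{-1}e$ has a uniformly distributed direction. The reciprocal of its norm is distributed as the distance of one row of $M$ from the span of the others, that is, as $|\mathcal N(0,1)|$. By the usual tail bounds for Gaussian variables and for coordinates on the sphere, there is an absolute constant $C_1$ such that

$$\max_{i,j}|M_{ij}|\le C_1\sqrt{\log m},\qquad\max_j|(M^{-1}e)_j|\le C_1\sqrt{\frac{\log m}m} \tag{16}$$

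with probability at least $0.8$. We attach an instance to each $M$ satisfying (16).

*The kernel.* Divide $\Omega_0=(\frac13,\frac23)^d$ into cubes $E_1,\dots,E_m$ of side $h$. Let $E_j'$ be the cube of side $h/3$ concentric with $E_j$. We need three kinds of functions.

- Let $\chi(y)$ equal $1$ for $y_1<\frac13$, $-1$ for $y_1>\frac23$, and $0$ otherwise. Let $\chi_j$ be its copy rescaled to $E_j$ and extended by zero. The functions $1,\chi,\chi_1,\dots,\chi_m$ belong to $\mathcal X_n$ and are mutually orthogonal, with $\|\chi\|_2^2=\frac23$ and $\|\chi_j\|_2^2=\frac23h^d$.
- Fix an even function $\phi\in C_c^\infty((-\frac12,\frac12)^d)$ whose integral is $0$ and whose integral over $(-\frac16,\frac16)^d$ is $1$. Let $\phi_j$ be its copy rescaled to $E_j$, with the same amplitude, and put $\xi_j(x)=\int\phi_jx$.
- Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac13,\frac23]$. Let $w(t)=-\sum_{a=1}^d\zeta'(t_a)$. Then $\int w=0$, and $w=0$ on $\Omega_0$.

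Integration by parts gives

$$\int_\Omega wx=\sum_{a=1}^d\int_\Omega\zeta(t_a)\,dD_ax\le TV_1(x),\qquad\forall x\in\mathcal X_n. \tag{17}$$

Equality holds if, for each $a$, the jumps of $x$ in direction $a$ are nonnegative and occur where $t_a\in[\frac13,\frac23]$.

Define

$$H_y(t)=1+c_1\chi(y)w(t)+\tau\sum_{i,j=1}^mM_{ij}\chi_i(y)\phi_j(t),\qquad\tau=\frac{c_1h^s}{\sqrt{\log m}}.$$

At each $(y,t)$, at most one term of the double sum is nonzero. By (16), for a small enough constant $c_1>0$, Assumption 2(i)–(ii) holds with $\Lambda=2$. Moreover,

$$Hx=\int x+c_1\Big(\int wx\Big)\chi+\tau\sum_i\big(M\xi(x)\big)_i\,\chi_i. \tag{18}$$

In particular $H\mathbf1=\mathbf1$, and each product with $H$ or its adjoint can be simulated by one product with $M$ or $M^T$.

*The image.* Let $\beta$ be the step function on $(0,1)$ that starts at $0$ and jumps by $h/3$ at each multiple of $h/3$ in $[\frac13,\frac23]$. Set

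$$\bar u(t)=1+\sum_{a=1}^d\beta(t_a),\qquad u=\bar u+\lambda\sum_j(M^{-1}e)_j\big(\mathbf1_{E_j'}-|E_j'|\big),\qquad\lambda=\frac h{3C_1}\sqrt{\frac m{\log m}} .$$

By (16), the coefficients $\lambda(M^{-1}e)_j$ have modulus at most $h/3$. The cubes $E'_j$ do not touch each other, so $u$ is nonnegative and gives equality in (17). Therefore

$$\int u=\int\bar u\le1+d,\qquad TV_1(u)=\int wu=\int w\bar u=\frac{d(1+h)}3\le d .$$

On each $E_j$, the function $\bar u$ is a constant plus a function that is odd about the centre. Hence $\xi(\bar u)=0$ and $M\xi(u)=\lambda h^de$. By (18), the function $v=Hu+1$ does not depend on $M$. It satisfies $1\le v\le2d+3$.

*The data.* Let $\rho_0=c_1/3$. Set $\rho'=3\rho/(2c_1)\le\frac12$ in case (i), and $\rho'=0$ in case (ii). Take $g=v(1+\rho'\chi)$. Then $g$ does not depend on $M$, and $\frac12\le g\le3d+5$. By (18),

$$\langle\nabla f_0(u),x\rangle=\int\Big(1-\frac gv\Big)Hx=-\frac23c_1\rho'\int wx. \tag{19}$$

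*The error.* Let $x$ be the output of the method. If (16) fails, we let the method run on the same formulas, stopping it with output $0$ if it becomes undefined or exceeds its budget. Apply Lemma 2 to $\xi(x)/(\lambda h^d)$ with $\varepsilon=1/200$. With probability at least $0.7$ over $M$ and the random choices of the method, (16) holds and

$$\|Hx-Hu\|_2^2\ge\frac23h^d\tau^2\|M\xi(x)-\lambda h^de\|^2\ge\frac{2\varepsilon^2\tau^2\lambda^2h^{3d}}{3(m+1)}\ge c_2\frac{h^{3d+2+2s}}{\log^2m}\ge\frac{c_3}{k^r\log^2k}. \tag{20}$$

By Fubini's theorem, we can fix one matrix $M$ satisfying (16) for which (20) holds with probability at least $1/2$.

Suppose that (20) holds. We may assume $x\ge0$, since otherwise $f(x)=+\infty$. With $\Theta(z)=z-1-\log z$,

$$D_{f_0}(x,u)=\int g\,\Theta\Big(\frac{Hx+1}v\Big)\ge\frac12\int\Theta\Big(\frac{Hx+1}v\Big).$$

If $\int x\le4(2d+3)$, the argument of $\Theta$ is bounded by a constant, and so $D_{f_0}(x,u)\ge c_4\|Hx-Hu\|_2^2$. Otherwise the argument has mean at least $4$, and $\Theta(z)\ge z/2-1$ gives $D_{f_0}(x,u)\ge\frac12$. In both cases $D_{f_0}(x,u)\ge2\Delta_k$, provided that $c$ is small enough.

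In case (i), (19) and (17) give, for every $z\ge0$ in $\mathcal X_n$,

$$f(z)-f(u)=D_{f_0}(z,u)+\rho\Big(TV_1(z)-\int wz\Big)\ge D_{f_0}(z,u).$$

Thus $u$ is a minimizer, and $f(x)-\min f\ge2\Delta_k$.

In case (ii), $f_0=D_{f_0}(\cdot,u)\ge0$ and $\min f\le f(u)\le\rho d$. Every minimizer therefore has $TV_2\le d$, and $f(x)-\min f\ge2\Delta_k-\rho d\ge\Delta_k$. $\square$

**Remark 3** Theorem 4 concerns general space-variant operators. It does not apply to a convolution whose point spread function is known explicitly. For the isotropic TV with $d\ge2$ and $\rho$ held fixed, Theorem 3 gives the rate $k^{-r}\log^4k$, but we do not know whether a larger exponent is possible with a constant that deteriorates as $\rho\to0$. We also do not know whether a deterministic method can reach the exponent $r$.
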